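# Value Sketching: Optimal Horizon-Free Regret with Nonlinear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

For episodic reinforcement learning with total reward at most one, the VO$Q$L algorithm of Agarwal, Jin and Zhang has regret $\tilde O(\sqrt{HdT\log N})$ plus a term polynomial in the horizon $H$. Here $T$ is the number of episodes, and $N$ and $d$ are the size and the generalized Eluder dimension of a complete regression class. They ask whether $H$ can be removed when the process is time-homogeneous. We show that it can, for general nonlinear classes. Our algorithm has regret $\tilde O(\sqrt{dT\log N})$ plus an additive term with no explicit polynomial dependence on $H$. The leading term is optimal up to logarithms. We need neither second-moment completeness nor a bonus oracle, but the algorithm is not computationally efficient. The main new tool is a nonlinear sketch that represents the value functions of many levels through one common family of regression targets.

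## 1 Introduction

When rewards sum to at most one and the dynamics do not change within an episode, a long horizon costs only logarithmic factors in tabular MDPs [2, 3]. The same holds for several model-based settings [4, 5, 6]. In each case every transition informs a single estimated model.

A model-free learner instead has $H$ regression problems, one for each value function. Agarwal, Jin and Zhang [1] solve them separately by variance-weighted regression, and their factor $\sqrt H$ is necessary for time-inhomogeneous processes. After their main theorem they ask whether it can be removed for homogeneous ones. This paper answers that question.

| Setting | Method | Leading term |
|---|---|---|
| linear MDPs | VO$Q$L [1], LSVI-UCB++ [7] | $d\sqrt{HT}$ |
| linear MDPs | Zhang et al. [8]$^\star$ | $d^{5.5}\sqrt T$ |
| linear MDPs | lower bound [9]$^\star$ | $d\sqrt T$ |
| general class | GOLF [10] | $H\sqrt{dT\log N}$ |
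| general class | VO$Q$L [1], MQL-UCB [11] | $\sqrt{HdT\log N}$ |
| general class | **Theorem 1**$^\star$ | $\sqrt{dT\log N}$ |

*Table 1. Regret up to logarithms, with total reward at most one. A star marks time-homogeneous results. In each row $d$ is that work's notion of dimension.*

**Model and our results.** We consider a time-homogeneous MDP and a class $\mathcal F$ satisfying the first-moment half of the completeness assumption of [1]. We prove the regret bound
$$\tilde O\big(\sqrt{dT\log N}+\bar d^{\,22}\log N\big).$$
The parameter $\bar d\ge d$ also accounts for the dimension of a class containing the reward-free backups, and it enters only the additive term. It is $O(d)$ when mean rewards are known. For linear MDPs with unknown rewards, it is at most the feature dimension up to logarithms.

### 1.1 Overview of Techniques

**Sharing samples through sketched targets.** For one fixed target, variance-aware regression on the samples of all levels has a horizon-free guarantee. Value functions at different levels need different variance weights, so this guarantee does not apply to them jointly.

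The value of a state decreases with the level, so it is the tail function of a probability distribution over levels. We draw a smoothed consistent sample from this distribution along a binary tree and encode it with random signs. This gives a random target whose law does not depend on the level. Each value function is a weighted average of these targets. The weights are polylogarithmic, and they are supported on targets whose variances sum to a polylogarithm along a trajectory. Averaging the single-target guarantee then removes $H$.

**Keeping the union bound out of the leading term.** A sketch depends on a whole sequence of value functions, which is too complex for a union bound. We therefore sketch a fixed reference sequence, learned in a short exploration phase. Its difference from the optimal values has small quadratic variation, so coarse confidence intervals suffice for that difference.

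## 2 Related Work

**Horizon-free regret.** Tabular results include [2, 3]. The bounds of [4, 5, 6] depend on the complexity of a class of transition models, which can be far larger than that of the value functions. The closest work is Zhang, Lee, Chen and Du [8], who obtain $\tilde O(d^{5.5}\sqrt T+d^{6.5})$ for linear MDPs with an inefficient algorithm. Two of our ideas come from them: doubling segments of the horizon, and a dimension-dependent bound on how values vary across levels. Lemma 3 extends that bound to nonlinear classes.

**Nonlinear function approximation.** The generalized Eluder dimension is from [1]. Zhao, He and Gu [11] attain the same leading term as [1] with Markov policies and few policy switches. We use global optimism, as in [10, 12].

**Borrowed tools.** Reference–advantage decompositions appear in [13], and uncertainty bonuses serve as exploration rewards in [14]. Our confidence sets combine the test-based approach of [15] with betting martingales [16]. The uncertainty weights in Lemma 2 follow [1, 4]. The sketch draws on consistent sampling [17] and random-sign sketches [18]. To our knowledge, the smoothed and masked version in Lemma 1 and its use in RL are new.

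## 3 Preliminaries

The MDP has a countable state space $\mathcal X$, a finite action set, and a horizon $H$. A single kernel $P$ and a single reward function $r(x,a,x')\in[0,1]$, both unknown, apply at every level. Initial states are drawn independently from an unknown distribution $\mu$. Under every policy, $\sum_h r^h\le1$ almost surely.

Write $z=(x,a)$ and $n=TH$, and let $\|\cdot\|$ be the supremum norm. Put
$$PV(z)=\mathbb E[V(x')\mid z],\qquad \mathcal TV(z)=\mathbb E[r+V(x')\mid z].$$
Let $V_\star^{H+1}=0$ and $V_\star^h=\min\{1,\max_a\mathcal TV_\star^{h+1}(\cdot,a)\}$. The truncation changes nothing at states reachable at level $h$, so $V_\star^h$ is the optimal value there. If $V_t^1$ is the value of the policy used in episode $t$, then
$$\mathrm{Regret}(T)=\sum_{t\le T}\mathbb E_{x\sim\mu}[V_\star^1(x)-V_t^1(x)].$$

**Assumption 1 (completeness).** The learner has a class $\mathcal F$ of $N\ge2$ functions of $z$. For every $V:\mathcal X\to[0,1]$, some $f\in\mathcal F$ satisfies $\|f-\mathcal TV\|\le1/n$.

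This is the first-moment condition of [1, Assumption 1] with $\epsilon=1/(TH)$.

**Definition 1 (generalized Eluder dimension [1], with regularizer 1).** For points $z_i$ and weights $\sigma_i$, let
$$D_k^2(z)=\max_{f,f'\in\mathcal F}\frac{(f-f')(z)^2}{1+\sum_{i<k}(f-f')(z_i)^2/\sigma_i^2}.$$
Then $\dim_{\alpha,n}(\mathcal F)$ is the supremum of $\sum_{k\le n}\min\{1,D_k^2(z_k)/\sigma_k^2\}$ over all points and all weights $\sigma_k\ge\alpha$. We take $\alpha=n^{-1/2}$, as in [1], and set $d=1+\dim_{\alpha,n}(\mathcal F)$.

**Definition 2 (transition class).** A transition class is a known class $\mathcal G$ of at most $N^2$ functions that approximates $PV$ within $2/n$ for every $V:\mathcal X\to[-1,1]$. Set $\bar d=\max\{d,1+\dim_{\alpha,n}(\mathcal G)\}$.

The class $\mathcal F-\mathcal F$ always qualifies, because $PV=\mathcal TV_+-\mathcal TV_-$. We take both classes to be bounded in absolute value by a constant $L\ge2$. Constants $C$ depend only on $L$, and $\tilde O$ hides powers of $\iota=\log(en/\delta)$.

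**Remark 1.** Since we pool the levels, our dimension is taken over sequences of length $TH$, whereas [1] uses length $T$. For classes whose dimension grows logarithmically, this affects only logarithms. Cutting a sequence into $H$ pieces gives $\dim_{\alpha,TH}\le H\dim_{\alpha,T}$. So our leading term never exceeds that of [1] by more than logarithms.

## 4 Algorithm

The parameters are
$$\zeta=C\iota\log(eN),\qquad \kappa=41d,\qquad \eta=\bar d^{-2},\qquad \eta_0=\bar d^{-9},$$
$$J=\lceil9d\iota\rceil+1,\qquad n_1=\lceil C\iota^4\zeta\bar d^{\,21}\rceil .$$
Let $m$ be the least power of two with $m\ge6\kappa/\eta$. Constants are chosen sufficiently large in this order: in $\zeta$, in the budgets below, in the radii below, and in $n_1$.

**Stages and blocks.** The *dyadic partition* of an interval $I$ of levels takes pieces of lengths $1,2,4,\dots$ from the right while they fit. It then splits the remainder according to its binary expansion. There are at most $3\iota$ pieces, and each level $h$ in a piece of length $\ell$ satisfies $\max I-h+1\ge\ell$.

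The pieces of $[H]$ are *stages*, and the pieces of a stage are *substages*. A stage of length $\ell$ is also cut into at most $m$ *blocks* of length $b=\max\{1,\ell/m\}$.

**Pools and confidence intervals.** A *pool* $S$ is a list of transitions $(z_i,r_i,x_i')$. Membership is decided before the outcome is seen, and pools are updated between episodes. There are two kinds.

- An $\mathcal F$-pool has targets $u:\mathcal X\to[0,1]$ and backup $\mathcal Bu=\mathcal Tu$.
- A $\mathcal G$-pool replaces each $r_i$ by zero. It has targets $u:\mathcal X\to[-1,1]$ and backup $\mathcal Bu=Pu$.

Define the variance proxies
$$\mathcal V=\{2(f+g_2-g_1^2)_++C/n:\ f\in\mathcal F\cup\{0\},\ g_1,g_2\in\mathcal G\}.$$
A *test* is a function $\psi=\frac1{16L}\frac{f_1-f_2}{v+|f_1-f_2|}$, with $f_1,f_2$ in the pool's class and $v\in\mathcal V$. The version space $\mathcal C[u]$ consists of those $f$ in the class for which
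$$\sum_{i\le k}\log\big(1+\psi(z_i)(r_i+u(x_i')-f(z_i))\big)\le\zeta$$
for every test $\psi$ and every prefix length $k$. Let $\mathrm{diam}_u(z)$ be the diameter of $\{f(z):f\in\mathcal C[u]\}$, taken as zero if the set is empty. Also define
$$w_S(z)=\max_{f,f'}\frac{|f-f'|(z)}{1+\sum_i|f-f'|(z_i)},$$
with the maximum over the pool's class, and
$$\Lambda[u]=\sum_ir_i+\min\Big\{\sum_i(u(x_i')-u(x_i))^2,\ \sum_iu(x_i')^2\Big\}.$$

A pool with *budget* $\Lambda_S$ has radius $\beta_S=C\sqrt{\zeta\Lambda_S}$. Its interval $I_S[u](z)$ is empty if $\Lambda[u]>\Lambda_S$. Otherwise it is the convex hull of $\{f(z):f\in\mathcal C[u]\}$, enlarged by $6/n$ on each side.

For $f\in\mathcal F^H$, let $V_f^h$ be $\max_af^h(\cdot,a)$ truncated to $[0,1]$, with $V_f^{H+1}=0$. All interval constraints below are imposed at every $h$ and $z$. If a feasible set is empty, the learner acts arbitrarily.

**Phase I: learning a reference.** This phase runs in rounds of $n_1$ episodes. Each stage $B$ has an $\mathcal F$-pool $O_B$ with budget $C\kappa Jn_1$, kept across rounds. At the start of a round, freeze the bonus
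$$\rho^h=\beta_{O_B}w_{O_B}+12/n\qquad(h\in B).$$
Also open a fresh $\mathcal G$-pool with budget $C\kappa n_1$ for each substage.

Let $h^+$ be the first level after the stage of $h$. For $g\in\mathcal G^H$, put $W_g^{H+1}=0$ and
$$W_g^h=\max\big\{W_g^{h^+},\ \min\{1,\max_a(\rho^h+g^h)(\cdot,a)\}\big\}.\tag{1}$$
In each episode, choose $g$ to maximize $W_g^1(x^1)$ subject to $g^h\in I[W_g^{h+1}]$, using the pool of the substage of $h$.

Then run a counter from $h=1$. If $W_g^h(x)=W_g^{h^+}(x)$ at the current state, move the counter to $h^+$ without acting. Otherwise play a maximizer of $\rho^h+g^h$, record the transition in the stage and substage pools of $h$, and increment $h$. Once the counter exceeds $H$, finish the episode arbitrarily and record nothing.

Stop after the first round in which the frozen widths $w_{O_B}$ of the recorded transitions sum to less than one. Using the pools from the start of that round, choose $f\in\mathcal F^H$ and functions $U^h:\mathcal X\to[0,1]$, with $U^{H+1}=0$, such that for every stage $B$ and $h\in B$,
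$$f^h\in I_{O_B}[V_f^{h+1}],\qquad\|U^h-V_f^h\|\le\frac2n,\qquad0\le U^h-U^{h+1}\le\frac{\kappa}{H-h+1}.\tag{2}$$
The reference $U$ and the last bonus $\rho$ stay fixed from now on.

**Sketching the reference.** View $\{0,\dots,2^q-1\}$ as the leaves of a binary tree whose nodes are dyadic intervals. For a leaf $k$, let $\mathcal N(k)$ be the $2q$ nodes whose parent contains $k$. For probability vectors $\nu,\nu'$ on the leaves, put
$$\mathrm{Hel}_k(\nu,\nu')=\sum_{K\in\mathcal N(k)}\big(\sqrt{\nu(K)}-\sqrt{\nu'(K)}\big)^2.$$

**Lemma 1 (sketch).** There are a random map $\Psi$ from probability vectors to $[0,1]$ and random coefficients $c(\nu,k)$, on one probability space, with $|c|\le64q^3$ and $\mathbb Ec=0$. For all $\nu,\nu',k$ they satisfy:

1. $\mathbb E[c(\nu,k)\Psi(\nu')]=\nu'(\{k,\dots,2^q-1\})$.
2. $\mathbb E[\mathbf 1\{c(\nu,k)\ne0\}(\Psi(\nu')-\Psi(\nu))^2]\le Cq^3\,\mathrm{Hel}_k(\nu,\nu')$.
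3. $\mathbb E[(\Psi(\nu')-\Psi(\nu))^2]\le Cq^3\sum_{k'}\mathrm{Hel}_{k'}(\nu,\nu')$.

Appendix B gives the construction. To apply it, fix a stage $B=\{h_0,\dots,h_0+\ell-1\}$ and extend the reference to all integers:
$$\tilde U^j=\begin{cases}\min\{1,U^{h_0}+(h_0-j)\kappa/\ell\}&j<h_0,\\ U^j&h_0\le j\le h_0+\ell,\\ 0&j>h_0+\ell.\end{cases}$$
Then $\nu_x(j)=\tilde U^j(x)-\tilde U^{j+1}(x)$ is a probability vector on $[h_0-\ell,h_0+\ell]$. Let $\nu_x^+$ be its translate by $+1$.

Draw $s$ uniformly from $\{0,\dots,4\ell-1\}$, independently of the sketch. Cut the $8\ell$ integers starting at $h_0-\ell-s$ into $2^q=8\ell/b$ leaves of length $b$. These leaves cover the supports of $\nu_x$ and $\nu_x^+$. Let $k_h$ be the leaf containing $h+1$.

Let $\Pi$ be the following law of a target $u$ and coefficients $c_{x,h}$:

- with probability $1/2$, take $u=0$ and $c_{x,h}=2$;
- otherwise, take $u(x')=\Psi(\nu_{x'})$ and $c_{x,h}=2c(\nu_x^+,k_h)$.

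Then $|c_{x,h}|\le c_{\max}:=128q^3=\tilde O(1)$ and $\mathbb E_\Pi c_{x,h}=1$. The position of $h+1$ within its leaf is uniform. So Lemma 1 gives $\mathbb E_\Pi[c_{x,h}u]=\bar U_h$, where $\bar U_h=\frac1b\sum_{i=0}^{b-1}\tilde U^{h+1-i}$. Consequently
$$\mathcal T\bar U_h(x,a)=\mathbb E_\Pi[c_{x,h}\,\mathcal Tu(x,a)].\tag{3}$$

The stage has an $\mathcal F$-pool for these targets, listed below. Let $\hat f_u$ be the first element of $\mathcal C[u]$ in a fixed ordering, or zero if there is none. Define $I^h_{\rm sk}(z)$ as the interval with center $\mathbb E_\Pi[c_{x,h}\hat f_u(z)]$ and radius
$$\gamma^h(z)=\mathbb E_\Pi[\,|c_{x,h}|\,\mathrm{diam}_u(z)]+(2L+2)c_{\max}/n.$$
The algorithm integrates over $\Pi$; it does not sample from it.

**Phase II: optimistic play.** Let $\tau$ be the first level with $\sum_{h\le\tau}\rho^h(z^h)>1$, or $H+1$ if there is none. The following pools start empty.

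| Pool | One for each | Class | Levels recorded | Budget |
|---|---|---|---|---|
| sketch | stage | $\mathcal F$ | $h<\tau$ | none |
| clip | stage | $\mathcal G$ | $h<\tau$ | $C\kappa\eta T$ |
| excess | block | $\mathcal G$ | $h<\tau$ | $C\eta_0T/\eta$ |
| fallback | stage | $\mathcal F$ | $h\ge\tau$ | $C\kappa\eta_0T$ |

Write $[y]_\eta$ for the projection of $y$ onto $[-\eta,\eta]$, and put $A_f^h=V_f^{h+1}-\bar U_h$. In each episode, choose $f\in\mathcal F^H$ to maximize $V_f^1(x^1)$ subject to
$$f^h\in\Big(I^h_{\rm sk}+I_{\rm clip}\big[[A_f^h]_\eta\big]+I_{\rm exc}\big[A_f^h-[A_f^h]_\eta\big]\Big)\cap I_{\rm fb}[V_f^{h+1}].\tag{4}$$
The pools in (4) are those of the stage or block of $h$. The learner acts greedily with respect to $f$.

## 5 Main Result and Applications

**Theorem 1.** In a time-homogeneous MDP satisfying Assumption 1, with probability at least $1-\delta$, the algorithm has
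$$\mathrm{Regret}(T)=\tilde O\big(\sqrt{dT\log N}+\bar d^{\,22}\log N\big).$$

For comparison, [1, Theorem 1] gives $\tilde O(\sqrt{HdT\log N}+H^5d\log N\log^2(NN_b))$ when $\epsilon=O(1/(T^2H))$. There $N_b$ is the size of a bonus class. Theorem 1 removes the powers of $H$ from both terms.

The improvement has costs. VO$Q$L is oracle-efficient, and our algorithm is not. Our additive term has a much higher power of the dimension. Also, for an arbitrary class with unknown rewards, we do not bound $\bar d$ in terms of $d$.

### 5.1 Nonlinear Function Approximation

**Corollary 1.** If the mean reward $R=\mathcal T0$ is known, the regret is $\tilde O(\sqrt{dT\log N}+d^{22}\log N)$ for every class satisfying Assumption 1.

*Proof.* The class $\{2(f-R)-1:f\in\mathcal F\}$ is a transition class, after enlarging $L$. Its pairwise differences are twice those of $\mathcal F$, so $\bar d\le4d$. ∎

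### 5.2 Linear Function Approximation

The linear case shows that the leading term is tight. For a linear MDP with feature dimension $d_\phi$, let $\mathcal F$ be a $1/n$-net of the bounded-parameter linear functions with values in $[0,2]$. Take $\mathcal G=\mathcal F-\mathcal F$. Then $\log N=\tilde O(d_\phi)$.

By [1, Lemma 1], linear functions with parameter norm at most $\varrho$ have $\dim_{\alpha,n}=O(d_\phi\log(1+\varrho^2n/(\alpha^2d_\phi)))$. So the leading term is $\tilde O(d_\phi\sqrt T)$, with logarithms of $\varrho$ also hidden.

A linear bandit is a homogeneous linear MDP with one decision followed by absorption, and it forces regret $\Omega(d_\phi\sqrt T)$ for large $T$ [9]. Hence the leading term of Theorem 1 cannot be improved in general, apart from logarithms.

## 6 Proof Outline

This section derives Theorem 1 from four propositions, which are proved in the appendices. We may assume $T\ge Jn_1$, since otherwise the trivial bound $T$ suffices. All budgets are then at least $\zeta$. Each proposition is asserted on the events of the earlier ones and adds at most $\delta/4$ to the failure probability.

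Fix $f_\star\in\mathcal F^H$ with $\|f_\star^h-\mathcal TV_\star^{h+1}\|\le2/n$. Then
$$\|V_{f_\star}^h-V_\star^h\|\le2/n,\qquad\|f_\star^h-\mathcal TV_{f_\star}^{h+1}\|\le4/n.\tag{5}$$

**Step 1. Confidence intervals.**

**Proposition 1.** Consider any pool with a budget, any time, and any target $u$ queried by the algorithm with $\Lambda[u]\le\Lambda_S$. For all $z$, the interval $I_S[u](z)$ contains every point within $4/n$ of $\mathcal Bu(z)$. All of its points are within $\beta_Sw_S(z)+8/n$ of $\mathcal Bu(z)$.

**Step 2. The reference and the budgets.**

**Proposition 2.** Phase I ends within $J$ rounds, and (2) is feasible. There are functions $W^h:\mathcal X\to[0,1]$ such that
$$PU^{h+1}(x,a)\le U^h(x)+\rho^h(x,a),\qquad|U^h-V_\star^h|\le W^h.$$
Under every policy, $\mathbb P(\tau\le H)\le\eta_0$ and $\mathbb P(\max_hW^h(x^h)>\eta/2)\le2\eta_0/\eta$.

**Proposition 3.** Throughout Phase II, the three targets of $f_\star$ in (4) are within their budgets at every level.

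**Step 3. Summing the sketch widths.**

**Proposition 4.** Throughout Phase II, $\mathcal T\bar U_h(z)\in I^h_{\rm sk}(z)$ for all $h,z$. For each stage $B$,
$$\sum_t\min\Big\{1,\sum_{h\in B,\,h<\tau_t}\gamma_t^h(z_t^h)\Big\}=\tilde O\big(\sqrt{d\zeta T}+d^{3/2}m^{1/2}\zeta\big).$$

**Proof of Theorem 1.** By (5) and the propositions, $f_\star$ satisfies (4). So the chosen $f$ has $V_f^1(x^1)\ge V_\star^1(x^1)-2/n$. Its Bellman error $(f^h-\mathcal TV_f^{h+1})(z^h)$ is at most
$$e^h=\begin{cases}(2\gamma^h+\beta_{\rm clip}w_{\rm clip}+\beta_{\rm exc}w_{\rm exc})(z^h)+16/n&h<\tau,\\ \beta_{\rm fb}w_{\rm fb}(z^h)+8/n&h\ge\tau.\end{cases}$$
Apply Lemma 6 to the difference between $V_f^h(x^h)$ and the value of the greedy policy. Then use (6) to pass from conditional expectations to realized values. This gives
$$\mathrm{Regret}(T)\le Jn_1+4\sum_t\min\Big\{1,\sum_he_t^h\Big\}+C\iota .$$
By Lemma 2, the pools with budgets in one stage contribute at most
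$$C\bar d\sqrt{\zeta\kappa\eta T}+Cm\bar d\sqrt{\zeta\eta_0T/\eta}+Cd\sqrt{\zeta\kappa\eta_0T}\le C\sqrt{d\zeta T},$$
where we used $m\le Cd\bar d^2$. Proposition 4 bounds the sketch terms. There are at most $3\iota$ stages, and $Jn_1=\tilde O(\bar d^{\,22}\log N)$. Rescaling $\delta$ to cover the use of (6) completes the proof. ∎

## Appendix A. Helper Lemmas

Write $\mathbb E_i$ for expectation given everything before the outcome of step $i$. We use the standard multiplicative martingale bound: for adapted $y_i\in[0,1]$, with probability at least $1-\delta'$,
$$\sum_{i\le k}\mathbb E_iy_i\le2\sum_{i\le k}y_i+2\log(1/\delta')\quad\text{for all }k.\tag{6}$$
Outside Lemma 7, we apply (6) and Lemma 5 only polynomially many times in $n$. We may therefore take $\log(1/\delta')=O(\iota)$ in those applications.

**Lemma 2 (batched widths).** Cut at most $n$ points into consecutive batches. A minus sign denotes a quantity computed at the start of the batch. For $\mathcal F$ and any weights $\sigma_i^2\ge1/n$,
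$$\sum_{\rm batches}\min\Big\{1,\sum_iD_-^2(z_i)/\sigma_i^2\Big\}\le3d,\qquad\sum_{\rm batches}\min\Big\{1,\sum_iw_-(z_i)\Big\}\le3d.$$
For singleton batches, $3d$ can be replaced by $d$. The same statements hold for $\mathcal G$ with $\bar d$.

*Proof.* For singletons, the first bound is Definition 1. For the second, set $\sigma_i^2=\max\{D_i(z_i),1/n\}$ recursively. Given $\Delta=f-f'$, let $S^2=1+\sum_{i<k}\Delta(z_i)^2/\sigma_i^2$. Since $|\Delta(z_i)|\le\sigma_i^2S$, we have $S^2\le1+S\sum_{i<k}|\Delta(z_i)|$. Thus $S\le1+\sum_{i<k}|\Delta(z_i)|$, and the width at $z_k$ is at most $D_k(z_k)$. Now sum the inequality
$$\min\{1,D_k(z_k)\}\le\min\{1,D_k^2(z_k)/\sigma_k^2\}+1/n.$$

For general batches, let $s_i$ be the corresponding singleton term before truncation. Adding point $i$ multiplies every denominator by at most $1+s_i$. If a batch has $\sum s_i\le1$, its frozen terms are therefore at most $es_i$. Otherwise it has $\sum\min\{1,s_i\}\ge1$. In both cases the batch contributes at most $e\sum\min\{1,s_i\}$. ∎

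**Lemma 3 (regularity across levels).** Let $Y_0\le\dots\le Y_k$ map $\mathcal X$ to $[0,1]$, with $1\le k\le H$. Suppose $\|Y_{i+1}-Y_i\|\le\|P(Y_i-Y_{i-1})\|$ for $1\le i<k$. Then $\|Y_k-Y_{k-1}\|\le\kappa/k$.

*Proof.* Put $\theta=\|Y_k-Y_{k-1}\|\le1$. We may assume $k>1$ and $\theta>8/n$. For $i<k$, the functions $g_i=P(Y_i-Y_{i-1})$ are nonnegative and sum to at most one. The norms $\|Y_i-Y_{i-1}\|$ are nonincreasing, so $\|g_i\|\ge\theta$. Choose $z_i$ with $g_i(z_i)\ge\theta/2$.

Since $\sum_{i,j}g_i(z_j)\le k-1$, at least half the indices $i$ have $\sum_jg_i(z_j)\le2$. Each $g_i$ is within $2/n$ of some $\Delta_i\in\mathcal F-\mathcal F$. For those indices, $\Delta_i(z_i)\ge\theta/4$ and $\sum_j|\Delta_i(z_j)|\le4$. So the width at $z_i$, given the earlier points, is at least $\theta/20$. Lemma 2 yields $(k-1)\theta/40\le d$, and hence $k\theta\le41d$. ∎

Applying the lemma to $Y_i=V_\star^{H+1-i}$ gives
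$$0\le V_\star^h-V_\star^{h+1}\le\frac{\kappa}{H-h+1},\qquad PV_\star^{h+1}(x,a)\le V_\star^h(x),\tag{7}$$
where the last inequality follows from the definition of $V_\star$.

A *window* is a run of consecutive steps in an episode, with each step's membership known before its outcome.

**Lemma 4 (quadratic variation).** Let $X_i,X_i'\in[0,1]$ be adapted. Suppose that on a window both have conditional drift at most $\rho_i\ge0$, with $\sum\rho_i\le s$ for a constant $s\ge1$. Put $A_i=X_i-X_i'$. Conditionally on the start of the window:

1. $\mathbb E\sum_i([A_{i+1}]_\theta-[A_i]_\theta)^2\le16s\theta$ for $0<\theta\le1$.
2. If $A\ge0$, then $\mathbb E\sum_i(\sqrt{A_{i+1}}-\sqrt{A_i})^2\le Cs\iota$.

*Proof.* Using $|y|=2y_+-y$ and telescoping, each process has expected total absolute drift at most $2s+1$. So that of $A$ is at most $6s$. For convex $\Phi$ with $|\Phi'|\le M$, telescoping again gives
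$$\mathbb E\sum_i\big[\Phi(A_{i+1})-\Phi(A_i)-\Phi'(A_i)(A_{i+1}-A_i)\big]\le8sM.$$

For part 1, take $\Phi'(a)=[a]_\theta$. Since $\Phi'$ is 1-Lipschitz, each summand is at least $\frac12(\Phi'(A_{i+1})-\Phi'(A_i))^2$.

For part 2, take $\Phi(a)=(a+1/H)\log(a+1/H)$, so $M\le C\iota$. Use $p\log(p/p')-p+p'\ge(\sqrt p-\sqrt{p'})^2$. Removing the offset $1/H$ changes each difference of square roots by at most $H^{-1/2}$, and there are at most $H$ steps. ∎

**Lemma 5 (sums over episodes).** Let $y^h\in[0,M]$ be known after step $h$. Suppose that in every episode the conditional expectation of the remaining sum is always at most $M$. Suppose also that $Z=\sum_hy^h$ has expectation at most $a$ given the earlier episodes. Then, with probability at least $1-\delta'$, the total over $T'$ episodes is at most $2aT'+4M\log(1/\delta')$.

*Proof.* We have $Z^k\le k!\sum_{h_1\le\dots\le h_k}y^{h_1}\cdots y^{h_k}$. Conditioning successively from the last factor gives the classical energy inequality $\mathbb EZ^k\le k!(2M)^{k-1}a$. Hence $\mathbb Ee^{Z/(4M)}\le e^{a/(2M)}$. Multiply over episodes and apply Markov's inequality. ∎

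**Lemma 6 (truncated errors).** Let $X_i\le1$ be adapted and equal to zero at the end of the episode. Suppose $X_i\le e_i+\mathbb E_iX_{i+1}$, where $e_i\ge0$ is known before the outcome of step $i$. Then $X_1\le2\,\mathbb E\min\{1,\sum_ie_i\}$.

*Proof.* Unroll the inequality up to the first index at which the partial sum of the $e_i$ exceeds one. The earlier errors sum to at most $\min\{1,\sum_ie_i\}$. The remaining value of $X$ obeys the same bound. ∎

## Appendix B. Construction of the Sketch

**Proof of Lemma 1.** Let $\omega_0,\dots,\omega_{q-1}$ be independent and uniform on $[-1/q,1+1/q]$. For $p\in[0,1]$, define
$$\varphi(p,\omega)=\Big(1+\frac2q\Big)\frac{p}{p+1/(2q)}\min\{1,q(p-\omega)_+\}.$$
The last factor has mean $(p+1/(2q))/(1+2/q)$, so $\mathbb E\varphi(p,\omega)=p$. Moreover $0\le\varphi\le1+2/q$, and $\varphi$ is $9q$-Lipschitz in $p$.

*Node weights.* For an internal node $K$ of depth $i$, let $p_K$ be the share of $\nu(K)$ in its left child. Set $p_K=1/2$ if $\nu(K)=0$. Give the root weight one. If $K$ has weight $\pi_K$, give its left and right children the weights
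$$\pi_K\,\varphi(p_K,\omega_i)\qquad\text{and}\qquad\pi_K\,\varphi(1-p_K,1-\omega_i).$$
By independence, $\mathbb E\pi_K=\nu(K)$. The left weight is positive only if $p_K>\omega_i$, and the right only if $p_K<\omega_i$. So the nodes of positive weight form a single path. Any product of factors along a path is at most $e^2$.

Primes denote the same quantities for $\nu'$. Fix a leaf $k$ with ancestors $K_0,\dots,K_{q-1}$, and put $M_k=\max_{K\in\mathcal N(k)}|\pi_K'-\pi_K|$. Replacing the factors one at a time gives
$$M_k\le9e^2q\sum_{i<q}\pi_{K_i}|p_{K_i}'-p_{K_i}|.$$

For a node $K$ with children $K^-$ and $K^+$, we have
$$\nu(K)(p_K'-p_K)^2\le\sum_{\pm}\big(\sqrt{\nu'(K^\pm)}-\sqrt{\nu(K^\pm)}\big)^2.$$
This is immediate if $\nu(K)$ or $\nu'(K)$ vanishes. Otherwise, let $\theta,\theta'$ be the polar angles of the two vectors of square roots. Then $|p_K-p_K'|=|\cos^2\theta-\cos^2\theta'|\le|\sin(\theta-\theta')|$. The distance between the vectors is at least $\sqrt{\nu(K)}\,|\sin(\theta-\theta')|$, which proves the inequality.

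Cauchy–Schwarz and $\mathbb E\pi_K^2\le e^2\nu(K)$ now yield
$$\mathbb EM_k^2\le Cq^3\,\mathrm{Hel}_k(\nu,\nu').\tag{8}$$

*Signs and masks.* Draw independent uniform signs $\xi_K$. Independently, draw a uniform *mask* $(i,\text{side})\in[q]\times\{\text{left},\text{right}\}$. The mask deletes every node of depth greater than $i$ whose depth-$i$ ancestor is a child on that side. Define
$$\Psi(\nu)=\frac12+\frac1{16q}\sum_{K\text{ undeleted, not the root}}\xi_K\pi_K.$$
At most $q$ terms are nonzero and $e^2<8$, so $\Psi\in[0,1]$. Also $|\Psi(\nu')-\Psi(\nu)|\le\max_{k'}M_{k'}$. With (8), this proves part 3.

*Coefficients.* Call a node of $\mathcal N(k)$ *off-path* if it does not contain $k$. Off-path nodes are disjoint, so at most one has $\pi_K>0$. If there is one, *select* the mask given by its depth and side. Otherwise select $(q,\text{left})$, which deletes nothing.

The selection depends only on $\nu$, $k$ and $\omega$. The selected mask keeps all of $\mathcal N(k)$. It deletes all strict descendants of the positive off-path node, if there is one.

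Let $\mathcal R$ consist of the leaf $k$ and the off-path nodes to its right. These nodes partition $\{k,\dots,2^q-1\}$. Put
$$c(\nu,k)=32q^2\,\mathbf 1\{\text{the mask is the selected one}\}\sum_{K\in\mathcal R}\xi_K.$$
Then $|c|\le64q^3$ and $\mathbb Ec=0$. Averaging $c(\nu,k)\Psi(\nu')$ over the mask and the signs gives $\sum_{K\in\mathcal R}\pi_K'$. Averaging over $\omega$ proves part 1.

Finally, suppose $c\ne0$. An undeleted non-root node $K\notin\mathcal N(k)$ descends from an off-path node $K^\circ$ with $\pi_{K^\circ}=0$. Hence $\pi_K=0$ and $\pi_K'\le e^2\pi_{K^\circ}'\le e^2M_k$. So every undeleted node has $|\pi_K'-\pi_K|\le e^2M_k$, and at most $2q$ of these differences are nonzero. Thus $|\Psi(\nu')-\Psi(\nu)|\le M_k$, and (8) proves part 2. ∎

## Appendix C. Full Analysis of Theorem 1

### C.1 Properties of the Confidence Intervals

Fix a pool and a target $u$, determined before the pool's first transition. Let $f_u$ be a member of the pool's class within $2/n$ of $\mathcal Bu$. Put
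$$\bar v_u(z)=2\,\mathbb E[r\mid z]+2\,\mathrm{Var}(u(x')\mid z),$$
with $r=0$ in a $\mathcal G$-pool. This bounds the variance of the label $y=r+u(x')$. Approximating $\mathcal T0$, $Pu$ and $P(u^2)$ gives $v_u\in\mathcal V$ with $\bar v_u+1/n\le v_u\le\bar v_u+C/n$.

**Lemma 7.** With probability at least $1-e^{-\zeta/2}$, the following hold at all times. In that case we call $u$ *good*.

1. $f_u\in\mathcal C[u]$.
2. $\sum_iv_u(z_i)\le C(\Lambda[u]+\zeta)$.
3. $\mathrm{diam}_u\le C\big(\zeta+\sqrt{\zeta\sum_iv_u(z_i)}\big)w_S$.
4. For an $\mathcal F$-pool, $\sum_t\min\{1,\mathcal L_t(u)\}\le Cd\zeta$. Here $\mathcal L_t(u)$ is the sum of $\mathrm{diam}_u^2/(v_u+\mathrm{diam}_u)$ over the points recorded in episode $t$, with diameters taken at the start of that episode.

*Proof.* Every test satisfies $\mathbb E_i[1+\psi(y_i-f_u)]\le e^{1/n}$. By Ville's inequality, it rejects $f_u$ with probability at most $e^{1-\zeta}$. There are at most $2N^9$ tests, which gives part 1.

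For part 2, the variance of $u(x_i')$ is at most its second moment about either $u(x_i)$ or zero. Apply (6) with $\delta'=e^{-\zeta}$ to the three sums defining $\Lambda[u]$, after rescaling.

Now fix $f$ in the class and put
$$\Delta=f_u-f,\qquad \lambda=\frac{\Delta^2}{v_u+|\Delta|},\qquad X=\frac1{16L}\frac{\Delta}{v_u+|\Delta|}(y-f).$$
Since $|X|\le1/8$, we have $(1+X)^{-1}\le1-X+2X^2$. Using $|\Delta|\le2L$,
$$\mathbb E_iX\ge\frac{\lambda}{16L}-\frac1{2n},\qquad 2\,\mathbb E_iX^2\le\frac{\lambda}{32L}+\frac1{2n}.$$
So $\mathbb E_i(1+X)^{-1}\le\exp(-\lambda/(32L)+1/n)$. By Ville's inequality, except with probability $e^{1-\zeta}$, at all times
$$\frac1{32L}\sum_i\lambda(z_i)\le\sum_i\log(1+X_i)+\zeta.$$
After a union bound over $f$, every $f\in\mathcal C[u]$ therefore satisfies
$$\sum_i\frac{(f-f_u)^2}{v_u+|f-f_u|}(z_i)\le64L\zeta.\tag{9}$$
The total failure probability is at most $e^{-\zeta/2}$.

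The definition of $\lambda$ implies $|\Delta|\le\lambda+\sqrt{\lambda v_u}$. Summing and using (9) bounds $\sum_i|\Delta(z_i)|$ by $C(\zeta+\sqrt{\zeta\sum_iv_u(z_i)})$. Part 3 follows from the definition of $w_S$.

For part 4, let $\sigma_i^2=(v_u+\mathrm{diam}_u)(z_i)$, evaluated at the start of the episode of $z_i$. Version spaces only shrink. So for $f$ in the current version space, each denominator in (9) is at most $\sigma_i^2$. Hence $\mathrm{diam}_u^2\le(1+256L\zeta)D_-^2$, and Lemma 2 applies. ∎

**Proof of Proposition 1.** Condition on the history when a pool is opened. A target $W_g^h$ depends on at most $3\iota+1$ coordinates of $g$. Every other queried target depends on a level and one member of $\mathcal F$. So each pool has a fixed family of at most $HN^{C\iota}$ possible targets, and there are at most $Cn$ pools. By the choice of $\zeta$, all these targets are good with probability at least $1-\delta/4$. Parts 1–3 of Lemma 7 give the claim. ∎

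### C.2 Validity of the Reference

**Proof of Proposition 2.** Apply Lemma 2 to each $O_B$, with rounds as batches. Every round other than the last contributes at least one to a total of at most $9d\iota$. So there are at most $J$ rounds.

*The exploration values.* Fix a round. Define $W$ by recursion (1), with $PW^{h+1}$ in place of $g^h$. Within a stage, $W$ arises by iterating a fixed monotone operator from $W^{h^+}$, and the first iterate is at least $W^{h^+}$. These iterates satisfy the hypotheses of Lemma 3. For $j$ in a substage of length $\ell$, it follows that
$$PW^{j+1}(x,a)\le W^j(x)\le W^{j+1}(x)+\kappa/\ell.$$

The steps recorded in that substage form a window of at most $\ell$ steps. Lemma 4 with $\theta=1$ and $X'=0$, followed by Lemma 5, gives $\Lambda[W^{j+1}]\le C\kappa n_1$.

Choose $g_\star^h\in\mathcal G$ within $2/n$ of $PW^{h+1}$. Then $\|W_{g_\star}^h-W^h\|\le2/n$, and $g_\star^h$ is within $4/n$ of $PW_{g_\star}^{h+1}$. Changing a target by $2/n$ changes $\sqrt{\Lambda}$ by at most $4/\sqrt n$. By Proposition 1, $g_\star$ is therefore feasible throughout the round.

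Apply Lemma 6 to the chosen $W_g$, evaluated at the current state and counter. Skipping levels leaves this value unchanged. With optimism, we obtain in every episode
$$\mathbb E_\mu W^1\le\frac2n+2\,\mathbb E\min\Big\{1,\sum\big(\rho^h+\beta_Sw_S+8/n\big)\Big\}.$$
The sum is over recorded steps, and $S$ is each step's substage pool.

Sum over the last round and apply (6). By the stopping rule, the bonuses total at most $C\sqrt{\zeta\kappa Jn_1}$. By Lemma 2, the at most $9\iota^2$ substage pools contribute at most $C\iota^2\bar d\sqrt{\zeta\kappa n_1}$. Hence
$$\mathbb E_\mu W^1\le C\iota^2\bar d^{3/2}\sqrt{\zeta/n_1}\le\eta_0.$$

Under any policy, $W^h(x^h)$ is a nonnegative supermartingale. The maximal inequality gives the bound $2\eta_0/\eta$. Backward induction also gives $W^1(x^1)\ge\mathbb E[\min\{1,\sum_h\rho^h\}\mid x^1]$. Thus $\mathbb P(\tau\le H)\le\eta_0$.

*The reference.* By (7) and Lemmas 4 and 5, each $V_\star^{h+1}$ has $\Lambda\le C\kappa Jn_1$ in its stage pool. Rewards add at most one per episode. With (5) and Proposition 1, this shows that $(f_\star,V_\star)$ satisfies (2).

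Take any solution of (2), and put $Q^h=\min\{1,\mathcal TU^{h+1}\}$. Proposition 1 gives
$$\max_a(Q^h-\rho^h)\le U^h\le\max_a(Q^h+\rho^h).$$
The lower bound implies $PU^{h+1}\le U^h+\rho^h$. The two bounds together imply
$$|U^h-V_\star^h|\le\min\big\{1,\max_a(\rho^h+P|U^{h+1}-V_\star^{h+1}|)\big\}.$$
By backward induction, this is at most $W^h$. ∎

### C.3 Bounding the Variation of the Advantage

Condition on Phase I, and fix a stage $B=\{h_0,\dots,h_0+\ell-1\}$. Write $\rho$ for its bonus, which is the same at all its levels. For every integer $j$,
$$P\tilde U^{j+1}(x,a)\le\tilde U^j(x)+\rho(x,a).\tag{10}$$
For $j\in B$ this is Proposition 2, and for larger $j$ the left side is zero. For $j<h_0$, use $\tilde U^{j+1}\le\min\{1,U^{h_0+1}+(h_0-j)\kappa/\ell\}$ and the case $j=h_0$.

Also, $0\le\tilde U^j-\tilde U^{j+1}\le\kappa/\ell$ for $j\le\max B$. So for $j\in B$,
$$P\bar U_j\le\bar U_j+\kappa/\ell+\rho,\qquad\|\bar U_j-U^{j+1}\|\le\kappa/m.\tag{11}$$

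**Proof of Proposition 3.** By (5), it suffices to bound $\Lambda$ with $V_\star$ in place of $V_{f_\star}$. Fix $j\in B$ and put $A=V_\star^{j+1}-\bar U_j$. We bound the expected contribution of one episode and then apply Lemma 5. In every case, Lemma 4 also bounds the expected remaining sum.

*Clip pool.* By (7) and (11), both $V_\star^{j+1}(x^h)$ and $\bar U_j(x^h)$ have drift at most $\kappa/\ell+\rho(z^h)$. Within the stage and before $\tau$, these bounds sum to at most $\kappa+1$. By Lemma 4, the expected quadratic variation of $[A]_\eta$ is at most $C\kappa\eta$. Use Lemma 5 with $M=C\kappa$.

*Excess pool.* Put $u=A-[A]_\eta$. If $b=1$, then $|A|\le W^{j+1}$. Hence $\mathbb E\,u(x^{j+1})^2\le2\eta_0/\eta$.

If $b>1$, then $b\kappa/\ell=\kappa/m$. For $h$ in the block of $j$, or immediately after that block,
$$|A(x^h)|\le W^h(x^h)+3\kappa/m\le W^h(x^h)+\eta/2.$$
So $u(x^h)$ vanishes until the first such level with $W^h(x^h)>\eta/2$. That level exists with probability at most $2\eta_0/\eta$. The step into it adds at most one to the quadratic variation. The later steps add at most $C$ in expectation, by Lemma 4 with $s=2$ and $\theta=1$, since $u$ is a 1-Lipschitz function of $A$.

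In both cases the expected contribution is at most $C\eta_0/\eta$. Use Lemma 5 with $M=C$.

*Fallback pool.* Its window is nonempty with probability at most $\eta_0$. Given its start, the rewards and the quadratic variation of $V_\star^{j+1}$ have expected total at most $C\kappa$. Use Lemma 5 with $M=C\kappa$.

Since $\eta_0T\ge\iota$, the additive terms from Lemma 5 fit within the budgets. ∎

### C.4 Bounding the Sketch Widths

**Proof of Proposition 4.** The law $\Pi$ is fixed before Phase II. By Lemma 7, Fubini's theorem and Markov's inequality, the targets that are not good have $\Pi$-measure at most $1/n$, except with probability $ne^{-\zeta/2}$. Good targets satisfy $|\hat f_u-\mathcal Tu|\le\mathrm{diam}_u+2/n$, and all targets satisfy $|\hat f_u-\mathcal Tu|\le2L$. With (3), this proves $\mathcal T\bar U_h\in I^h_{\rm sk}$.

*Total variance.* For a sketch target,
$$\mathrm{Var}(u(x^{h+1})\mid z^h)\le\mathbb E\big[(\Psi(\nu_{x^{h+1}})-\Psi(\nu_{x^h}^+))^2\mid z^h\big].$$
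We bound the right side by Lemma 1. For a node occupying the levels $[h+1+a,\,h+1+a')$, the two masses being compared are $A_h$ and $A_{h+1}$, where
$$A_i=\tilde U^{i+a}(x^i)-\tilde U^{i+a'}(x^i)\ge0.$$
For fixed $a<a'$, inequality (10) and Lemma 4 give
$$\mathbb E\sum_{h\in B,\,h<\tau}\big(\sqrt{A_{h+1}}-\sqrt{A_h}\big)^2\le C\iota.\tag{12}$$
The same bound holds for the remaining sum from any point of the episode.

Let $o$ be the distance from the left end of the root to $h+1$. It lies in $\{0,\dots,8\ell-1\}$, and under the random shift each value has probability at most $1/(4\ell)$. Given $o$, neither the index of the leaf $k_h$ nor the offsets $a,a'$ of any node depend on $h$.

We can therefore bound the average over shifts by $1/(4\ell)$ times the sum over $o$, and apply (12) for each $o$. Part 2 of Lemma 1 involves $2q$ nodes. Part 3 involves at most $8m$ times as many terms.

Let $c_i$ be the coefficient of the $i$th transition in the sketch pool. Adding the rewards and applying Lemma 5, we obtain
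$$\sum_i\mathbb E_\Pi[\mathbf 1\{c_i\ne0\}v_u(z_i)]=\tilde O(T),\qquad\sum_i\mathbb E_\Pi v_u(z_i)=\tilde O(mT).\tag{13}$$

*Sum of widths.* Let $\beta_u$ be the multiplier in part 3 of Lemma 7, evaluated on the final pool. By (13) and Jensen's inequality, $\mathbb E_\Pi\beta_u\le\bar\beta$ for some $\bar\beta=\tilde O(\sqrt{\zeta mT})$ with $\bar\beta\ge1$. Put $\vartheta=(\zeta\bar\beta)^{-1/2}$.

Call an episode *exceptional* if the widths $w_S$ of its points in the sketch pool sum to more than $\vartheta$. This does not depend on the target. By Lemma 2 there are at most $3d/\vartheta$ exceptional episodes, and each contributes at most one to the sum in the proposition.

Fix a good target, and consider the other episodes. By part 4 of Lemma 7, at most $Cd\zeta$ of them have $\mathcal L_t(u)>1$. By part 3, the diameters in each of these sum to at most $\beta_u\vartheta$.

In the rest, the quantities $\mathcal L_t(u)$ total at most $Cd\zeta$. There we use $y\le\lambda+\sqrt{\lambda v}$ for $\lambda=y^2/(v+y)$, followed by Cauchy–Schwarz. Summing over the points of all non-exceptional episodes gives
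$$\sum_i\mathbf 1\{c_i\ne0\}\,\mathrm{diam}_u(z_i)\le Cd\zeta(1+\beta_u\vartheta)+C\sqrt{d\zeta\sum_i\mathbf 1\{c_i\ne0\}v_u(z_i)}.$$

Average over $\Pi$, use (13), and multiply by $c_{\max}$. The targets that are not good and the constant term of $\gamma^h$ add $O(c_{\max})$. The sum in the proposition is thus
$$\tilde O\Big(\sqrt{d\zeta T}+d\zeta+d\sqrt{\zeta\bar\beta}\Big).$$
The last term is $\tilde O(d\zeta^{3/4}(mT)^{1/4})$. By the AM–GM inequality,
$$d\zeta^{3/4}(mT)^{1/4}\le\sqrt{d\zeta T}+d^{3/2}m^{1/2}\zeta,$$
which completes the proof. ∎
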